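# THE WORST-CASE NUMBER OF MEASUREMENTS FOR COMPRESSED SENSING WITH FRAMES VIA $l_q$ SYNTHESIS WITH THE BEST EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a basis, $l_q$-minimization with a small enough exponent recovers all $k$-sparse signals from $2k$ measurements. We determine what replaces $2k$ for $l_q$-synthesis with a general real frame. For every frame $D$, almost every matrix with $k(k+1)/2+1$ rows has the strong null space property $D$-SNSP$_q$ of order $k$, once $q$ is small enough in terms of the frame and the matrix. Conversely, for every $k\ge2$ there is a unit-norm frame of spark $2k$ for which no matrix with fewer rows has the $D$-NSP$_q$ of order $k$, for any $0<q\le1$. Weights do not remove the quadratic growth: another frame needs at least $\lfloor k/2\rfloor^2$ measurements for every $0<q\le 1$ and all positive weights. For the union of the spike and Walsh bases of $\mathbb R^d$ and sufficiently small $q$, sparsity of order $\sqrt d\,\ln^2d$ already requires $d/4$ measurements.

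**Key words:** *compressed sensing, frame sparse, $l_q$-synthesis, null space property, lower bound*

**Mathematics Subject Classification:** *94A12, 94A15, 90C26*

## 1 Introduction

Compressed sensing asks how few linear measurements $y=Ax$, with $A\in\mathbb R^{m\times d}$, are needed to reconstruct a sparse signal. The measurements determine every $k$-sparse vector exactly when $\ker A$ contains no nonzero $2k$-sparse vector, and a generic matrix with $2k$ rows has this property. The model

$$\hat x=\arg\min\|x\|_q^q\quad\text{subject to}\quad Ax=y \tag{1.1}$$

attains this limit. Following work of Chartrand [1] and of Foucart and Lai [4], Sun [12] proved that whenever the measurements determine all $k$-sparse vectors, (1.1) recovers them all for small $q>0$; see also [7]. This is a basic theoretical reason for using $q<1$.

Many signals are instead sparse in a frame $D\in\mathbb R^{d\times n}$. They belong to $D\Sigma_k=\{Dz:\|z\|_0\le k\}$. The $l_q$-synthesis method returns $\hat x=D\hat z$, where

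$$\hat z=\arg\min\|z\|_q^q\quad\text{subject to}\quad\|ADz-y\|_2\le\epsilon. \tag{1.2}$$

Early guarantees for synthesis recover the coefficients as well as the signal [10], and therefore exclude short linear dependencies among the columns of $D$. Chen, Wang and Wang [2] characterized recovery of the signal alone, for $q=1$, by a null space property of the dictionary. Wu and Zhong [13] studied its $l_q$ version, $D$-NSP$_q$. They showed that it characterizes exact recovery by (1.2), and that a strong form, $D$-SNSP$_q$, gives stable recovery. Their paper does not determine how many rows a matrix with these properties must have.

Three known facts bear on this question.

- For every frame, $l_0$-synthesis succeeds as soon as $\ker A\cap D\Sigma_{2k}=\{0\}$, so $2k$ generic measurements suffice. See Giryes and Elad [6, Theorem 3.2] and [2, Proposition 2.1].
- If every $2k$ columns of $D$ are independent, Sun's theorem applies to $AD$. Then $2k$ generic measurements also suffice for (1.2) with small $q$.
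- For $q=1$, a sufficiently coherent full spark frame admits no compression at all [2]. By the previous fact, this obstruction disappears when $2k<d$ and $q$ is lowered.

One might therefore expect $2k$ measurements to suffice for every frame once $q$ is well chosen. For the different $l_q$-analysis model, sufficient numbers of measurements that improve for small $q$ were obtained in [8].

We show that this expectation is false for every $k\ge3$, and we find the correct number. Let $m_q(D,k)$ be the least number of rows of a matrix with the $D$-NSP$_q$ of order $k$. Our main result is

$$\max_D\ \min_{0<q\le1}\ m_q(D,k)=\frac{k(k+1)}2+1, \tag{1.3}$$

where $D$ ranges over all finite real frames in all dimensions. The upper bound holds with stability. The lower bound is attained by a frame in which every $2k-1$ columns are independent, so the worst case jumps from $2k$ to (1.3) as soon as Sun's theorem stops applying. We also prove a nearly quadratic lower bound for the spike and Walsh bases at small $q$, and a quadratic lower bound that holds for all weights and all $0<q\le1$.

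The performance of synthesis is governed by the minimal representations of a signal, which need not be the sparsest ones. For $q=1$ this viewpoint is developed in [9]. For a fixed signal the two notions agree as $q\to0$, but they do not agree uniformly over $D\Sigma_k$. A $k$-sparse signal can have $k$ widely separated scales, and $l_q$-minimization treats them one after another. It may spend $k$ columns on the first scale, $k-1$ new columns on the second, and so on. This produces the triangular number in (1.3).

Section 2 contains the definitions and three lemmas. Section 3 proves the upper bound and then the three lower bounds.

## 2 Preliminaries

A frame is a real $d\times n$ matrix $D$ of rank $d$. Its columns $\varphi_i$ are called atoms, and its spark is the least number of linearly dependent atoms. For an index set $I$, the span $\langle I\rangle$ of the corresponding atoms is called a *flat*. We call $I$ independent if these atoms are linearly independent. The vector $z_I$ agrees with $z$ on $I$ and is zero elsewhere. Distances are Euclidean, and

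$$s_k=k(k+1)/2+1 .$$

**Definition 2.1** ([2, 13]). A matrix $A$ has the $D$-NSP$_q$ of order $k$ if for every $|T|\le k$ and every $v$ with $Dv\in\ker A\setminus\{0\}$, there is $u\in\ker D$ with $\|v_T+u\|_q^q<\|v_{T^c}\|_q^q$.

**Definition 2.2** ([2, 13]). A matrix $A$ has the $D$-SNSP$_q$ of order $k$ with constant $c>0$ if for every $|T|\le k$ and every $v\in\ker(AD)$, there is $u\in\ker D$ with
$$\|v_{T^c}\|_q^q-\|v_T+u\|_q^q\ge c\|Dv\|_2^q .$$

In both definitions $u$ may depend on $v$, as in [2] and in the proofs of [13].

Let $\Phi(z)=\sum_iw_i|z_i|^q$ with $w_i>0$. All weights equal one in Section 3, except in Theorem 3.6. Put

$$N(x)=\min\{\Phi(z):Dz=x\},$$

and let $\mathcal I(x)$ be the family of supports of the minimizers. Noiseless synthesis with cost $\Phi$ recovers every signal of $D\Sigma_k$, whichever minimizer is returned, exactly when

$$N(x+h)>N(x)\qquad\text{for all }x\in D\Sigma_k,\ h\in\ker A\setminus\{0\}. \tag{2.1}$$

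For unit weights this is equivalent to the $D$-NSP$_q$ of order $k$ [13, Theorem 3.1].

Let $F$ be a flat. We say that $\zeta$ *represents $y$ modulo $F$* if $y-D\zeta\in F$, and we write $N_F(y)$ for the least cost of such a $\zeta$. The representation is *basic* if the atoms in its support are independent modulo $F$. There are finitely many basic representations, since each is determined by its support.

For $q<1$, every representation of least cost is basic. Otherwise some $v\neq0$ supported in $\operatorname{supp}\zeta$ has $Dv\in F$, and strict concavity makes one of $\zeta\pm tv$ cheaper for small $t$. In particular, the members of $\mathcal I(x)$ are independent when $q<1$. The same standard argument gives our first lemma.

**Lemma 2.3.** *Let $0<q\le1$ and assume (2.1). If $x\in D\Sigma_k$ and $I\in\mathcal I(x)$, then $A$ is injective on $\langle I\rangle$.*

*Proof.* Let $z$ be a minimizer with support $I$. Suppose that $h=Dv\in\ker A\setminus\{0\}$ with $\operatorname{supp}v\subseteq I$. For small $t$, concavity gives $\Phi(z+tv)+\Phi(z-tv)\le2\Phi(z)$. So $N(x\pm th)\le N(x)$ for one of the signs, contrary to (2.1). □

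The next lemma describes the effect of adding a much smaller scale to a signal.

**Lemma 2.4.** *Let $0<q<1$, $x,y\in\mathbb R^d$ and $\mu=\min_{I\in\mathcal I(x)}N_{\langle I\rangle}(y)$. For all sufficiently small $t\ne0$, every member of $\mathcal I(x+ty)$ is a disjoint union $I\cup\operatorname{supp}\zeta$, where $I\in\mathcal I(x)$, $\zeta$ represents $y$ modulo $\langle I\rangle$, and $\Phi(\zeta)=\mu$.*

*In particular, suppose that $\mathcal I(x)=\{I\}$ and that $y$ has a unique cheapest representation modulo $\langle I\rangle$, with support $J$. Then $\mathcal I(x+ty)=\{I\cup J\}$ for small $t\neq0$.*

*Proof.* If $Dz=x$, $Dv=y$ and $I=\operatorname{supp}z$, then

$$\Phi(z+tv)=\Phi(z)+|t|^q\Phi(v_{I^c})+O(|t|). \tag{2.2}$$

Hence $N(x+ty)\le N(x)+\mu|t|^q+O(|t|)$.

Every minimizer for $x+ty$ is supported in a basis of atoms. It therefore equals $z+tv$, where $z$ and $v$ are the expansions of $x$ and $y$ in that basis. There are finitely many such pairs. Since $q<1$, (2.2) shows that for small $t\ne 0$ a pair can give a minimizer only if $\Phi(z)=N(x)$ and $\Phi(v_{I^c})\le\mu$. Then $\zeta=v_{I^c}$ has the required properties. □

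We also need a standard fact about generic vectors.

**Lemma 2.5.** *Suppose that the nonzero entries of $v_1,\dots,v_r$, taken together, are algebraically independent over $\mathbb Q$. If all $c_i\ne0$, then $\sum_i c_iv_i$ vanishes in at most $r-1$ positions of $\bigcup_i\operatorname{supp}v_i$.*

*Proof.* Assume $c_1=1$, and let $E$ be the total number of nonzero entries. A vanishing position expresses one nonzero entry rationally through $c_2,\dots,c_r$ and the other entries in that position. With $r$ such positions, all $E$ entries would lie in a field generated by $(E-r)+(r-1)<E$ elements, which is impossible. □

## 3 Main Results

Suppose that $\ker A\cap D\Sigma_{s_k}=\{0\}$. Then there is $\kappa\ge2$ such that

- **(a)** $\kappa^{-1}\|z\|_\infty\le\|Dz\|_2\le\kappa\|z\|_\infty$ whenever $\operatorname{supp}z$ is independent;
- **(b)** $\operatorname{dist}(x,F\cap V)\le\kappa\operatorname{dist}(x,F)$ for all flats $F,V$ and all $x\in V$;
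- **(c)** $\|h\|_2\le\kappa\operatorname{dist}(h,F)$ for all $h\in\ker A$ and all flats $F$ with $\dim F\le s_k$.

Indeed, these are finitely many comparisons between seminorms with equal kernels on finite-dimensional spaces.

**Theorem 3.1.** *Let $D$ be a frame and $k\ge1$. Suppose that $\ker A\cap D\Sigma_{s_k}=\{0\}$, and let $\kappa$ be as above. If*
$$0<q\le\frac1{32s_k\ln\kappa},$$
*then $A$ has the $D$-SNSP$_q$ of order $k$ with constant $1/2$.*

*Proof.* Write $s=s_k$. It suffices to prove

$$N(x+h)\ge N(x)+\tfrac12\|h\|_2^q\qquad(x\in D\Sigma_k,\ h\in\ker A). \tag{3.1}$$

Indeed, given $v\in\ker(AD)$ and $T$, take $x=Dv_T$ and $h=-Dv$. Then $N(x+h)\le\|v_{T^c}\|_q^q$, and $N(x)=\|v_T+u\|_q^q$ for some $u\in\ker D$.

Suppose that (3.1) fails, so that $\rho=\|h\|_2>0$. Let $V$ be a flat containing $x$ with $\dim V\le k$, and let $z$ be a minimizer for $x+h$. Its support is independent. Relabel the atoms so that its nonzero entries satisfy $|z_1|\ge\dots\ge|z_L|$, and put $z_i=0$ for all $i>L$. Define

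$$F_a=\operatorname{span}\{\varphi_i:i\le\min(a,L)\},\qquad r_a=\dim V-\dim(V\cap F_a).$$

Call an integer $a\ge0$ *admissible* if

$$a+r_a(r_a+1)/2\le s-1\qquad\text{and}\qquad|z_i|\ge\rho\ \text{ for }1\le i\le a .$$

Zero is admissible, and no integer above $L$ is. Let $a$ be the largest admissible integer. Put $r=r_a$ and $\tau=\max(|z_{a+1}|,\rho)$. Then $a+r\le s-1$, and $|z_i|\ge\tau$ for $i\le a$. We will find a larger admissible integer.

*Step 1: the coefficients drop sharply after at most $r$ more places.* The vector

$$x-\sum_{i\le a}z_i\varphi_i=\sum_{i>a}z_i\varphi_i-h$$

lies in $F_a+V$ and has norm at most $(\kappa+1)\tau\le\kappa^2\tau$. Expand it in a basis of $F_a+V$ consisting of $\varphi_1,\dots,\varphi_a$ and $r$ atoms of $V$. By (a), the coefficients have modulus at most $\kappa^3\tau$.

Let $\lambda=\kappa^{4q}$, so that $\lambda\le e^{1/(8s)}\le1+1/(4s)$. For $i\le a$, concavity gives
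$$(|z_i|+\kappa^3\tau)^q-|z_i|^q\le(\tau+\kappa^3\tau)^q-\tau^q\le(\lambda-1)\tau^q .$$
Consequently

$$N(x)\le\sum_{i\le a}|z_i|^q+a(\lambda-1)\tau^q+r\lambda\tau^q\le\sum_{i\le a}|z_i|^q+\left(r+\tfrac14\right)\tau^q .$$

Since (3.1) fails, $\sum_{i>a}|z_i|^q<(r+\frac34)\tau^q$. On the other hand, $(r+1)\kappa^{-8q}\ge(r+1)(1-\frac1{4s})\ge r+\frac34$. Therefore

$$|z_{a+r+1}|<\kappa^{-8}\tau. \tag{3.2}$$

*Step 2: the error is much smaller than $\tau$.* The flat $G=F_{a+r}+V$ satisfies

$$\dim G\le a+2r\le s-1+\frac{r(3-r)}2\le s,$$

because $r$ is an integer. Also $h-\sum_{i>a+r}z_i\varphi_i\in G$. By (c), (a) and (3.2), we get $\rho<\kappa^{-6}\tau$. In particular, $\tau=|z_{a+1}|$.

*Step 3: the next group of atoms captures a new direction of $V$.* Let $b$ be the number of indices with $|z_i|>\kappa^{-6}\tau$. Then $a<b\le a+r$ and $|z_b|>\rho$. Moreover,
$$\operatorname{dist}(x,F_b)\le\rho+\kappa^{-5}\tau\le\kappa^{-4}\tau .$$

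Suppose that $r_b=r$. Then $F_b\cap V\subseteq F_a$, so (b) gives $\operatorname{dist}(x,F_a)\le\kappa^{-3}\tau$. Hence $\operatorname{dist}(x+h,F_a)\le\kappa^{-2}\tau$. But (a) gives $\operatorname{dist}(Dz,F_a)\ge\kappa^{-1}|z_{a+1}|=\kappa^{-1}\tau$, a contradiction.

Thus $r_b\le r-1$, and

$$b+\frac{r_b(r_b+1)}2\le a+r+\frac{r(r-1)}2\le s-1 .$$

So $b>a$ is admissible. This contradiction proves (3.1). □

**Remark 3.2.** Almost every matrix with $s_k$ rows satisfies the kernel hypothesis, since $D\Sigma_{s_k}$ is a finite union of subspaces of dimension at most $s_k$. By [13, Theorem 3.2], the $D$-SNSP$_q$ then gives stable recovery. If $\|ADz_0-y\|_2\le\epsilon$, every solution of (1.2) satisfies
$$\|D\hat z-Dz_0\|_2\le C_1\min_{\|z\|_0\le k}\|z-z_0\|_q+C_2\epsilon,$$
with $C_1,C_2$ depending only on $A,D,q$. We have proved the strong property directly, and do not use the equivalence stated in [13, Theorem 3.4].

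We next show that no row can be saved, even for exact recovery.

**Theorem 3.3.** *Let $k\ge2$ and $d=s_k$. There is a frame $D$ of $d+2k-2$ unit vectors in $\mathbb R^d$, with spark $2k$, such that $m_q(D,k)=d$ for every $0<q\le1$.*

*Proof.* *Step 1: the frame.* Take disjoint index sets $S_1,\dots,S_{k-1},T,T'$ with $|S_j|=k-j+1$ and $|T|=|T'|=k$. Write $S_{\le j}=S_1\cup\dots\cup S_j$ and $S=S_{\le k-1}$. Then $|S|=d-2$. We write
$$\mathbb R^d=\mathbb R^S\oplus\mathbb Rp\oplus\mathbb Rp',$$
where $p,p'$ are the two remaining coordinate vectors.

For $1\le j\le k-1$, choose $x_j,x_j'\in\mathbb R^S$ with support $S_{\le j}$, and choose $\beta_j\in\mathbb R^T$ and $\beta_j'\in\mathbb R^{T'}$ with full support. Take all their nonzero entries positive and algebraically independent.

All maximal minors of the $k\times(k-1)$ matrix $[\beta_1,\dots,\beta_{k-1}]$ are nonzero. So some $\gamma\in\mathbb R^T$ with no zero entry is orthogonal to every $\beta_j$. Fix $i_0\in T$ and choose the sign so that $\gamma_{i_0}>0$. There are also vectors $y_i\in\mathbb R^S$, $i\in T$, with

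$$y_{i_0}=0,\qquad\sum_{i\in T}\beta_j(i)\,y_i=x_j\quad(1\le j\le k-1).$$

The $x_j$ are independent, so $y_i\ne0$ for $i\ne i_0$.

For a large number $R$, put $\psi_i=y_i+R\gamma_ip$ for $i\in T$. Define $\psi_i$ for $i\in T'$ in the same way from the primed data. For $i\in S$, let $\psi_i$ be the $i$th coordinate vector. Let $\Psi$ have columns $\psi_i$, and let $D$ have columns $\psi_i/\|\psi_i\|_2$. Then $p$ and $p'$ are atoms of $D$, and

$$x_j,p\in\langle T\rangle\subseteq D\Sigma_k,\qquad x_j',p'\in\langle T'\rangle\subseteq D\Sigma_k .$$

The number $\Gamma=\min_{i\in T\cup T'}\|\psi_i\|_2$ tends to infinity with $R$. The kernel $K=\ker\Psi$ has dimension $2k-2$, with basis

$$v_j=(-x_j,\beta_j,0),\qquad v_j'=(-x_j',0,\beta_j')\qquad(1\le j\le k-1).$$

In particular, $K$ does not depend on $R$.

*Step 2: supports of kernel vectors.* Let $v\in K\setminus\{0\}$. Let $a$ and $b$ be the largest indices for which $v_a$ and $v_b'$ occur in its expansion, with value zero if there is none. By symmetry assume $a\ge b$.

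The supports of the basis vectors that occur cover $T\cup S_{\le a}$. If $b\ge1$ they also cover $T'$, and $|T'|>b$. By Lemma 2.5, $v$ vanishes in at most $a+b-1$ covered positions. So for $0\le j\le k-1$, the number of nonzero entries of $v$ outside $S_{\le j}$ is at least

$$k-a+1+\sum_{j<i\le a}|S_i|\ \ge\ k-j+1. \tag{3.3}$$

For $j=0$ the left side is at least $2k$. Since $\|v_1\|_0=2k$, the spark is exactly $2k$.

*Step 3: the choice of $R$.* Fix $1\le j\le k-1$ and put $F=\langle S_{\le j-1}\rangle$ and $\nu=k-j+1$. A vector $\zeta$ represents $x_j$ modulo $F$ in the frame $\Psi$ exactly when
$$\zeta-(x_j,0,0)\in K+\mathbb R^{S_{\le j-1}} .$$
Hence the basic representations form a finite set that does not depend on $R$. Let $c>0$ bound the moduli of their nonzero entries from below.

The only basic representation that vanishes on $T\cup T'$ is $(x_j)_{S_j}$. Its cost is at most $\nu\|x_j\|_\infty^q$.

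Any other one agrees outside $S_{\le j}$ with a nonzero element of $K$. By (3.3) it has at least $\nu$ nonzero entries, and one of them is in $T\cup T'$. Passing from $\Psi$ to $D$ multiplies the $i$th coefficient by $\|\psi_i\|_2$. If $\Gamma\ge1$, the arithmetic–geometric mean inequality shows that the cost in $D$ is at least $\nu(c\,\Gamma^{1/k})^q$.

Choose $R$ so that $\Gamma\ge1$ and $c\,\Gamma^{1/k}>\|x_j\|_\infty$ for each $j$, and likewise for the primed data. Then, for every $0<q<1$, the vector $x_j$ has a unique cheapest representation in $D$ modulo $\langle S_{\le j-1}\rangle$, and its support is $S_j$. The same holds for $x_j'$.

No nonzero element of $K$ is supported in $S$. By increasing $R$ we can therefore also arrange that

$$\|v_S\|_1\le\tfrac12\|v_{S^c}\|_1\qquad(v\in\ker D). \tag{3.4}$$

The frame is now fixed. Suppose that $A$ satisfies (2.1) and has a nonzero kernel vector
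$$h=g-\alpha p+\alpha'p',\qquad g\in\mathbb R^S .$$
We derive a contradiction.

*Step 4: the case $q<1$.* By symmetry assume $|\alpha'|\le|\alpha|$. Starting from zero and applying Lemma 2.4 successively, we obtain $x^0=\sum_jt_jx_j\in\langle T\rangle$ with $\mathcal I(x^0)=\{S\}$.

Modulo $\mathbb R^S$, the atoms of $T'$ are multiples of $p'$. The atoms of $T\setminus\{i_0\}$ are multiples of $p$ by factors of modulus less than one. So the unique cheapest representation of $p$ modulo $\mathbb R^S$ uses the atom $p$ alone. Lemma 2.4 now gives
$$N(x^0+tp)=\|x^0\|_q^q+|t|^q\qquad\text{for small }|t| .$$

Since $x^0$ has support $S$, concavity provides arbitrarily small $t\ne0$ with $\|x^0+tg\|_q^q\le\|x^0\|_q^q$. For $x=x^0+t\alpha p\in D\Sigma_k$ we get

$$N(x+th)\le\|x^0+tg\|_q^q+|t\alpha'|^q\le N(x),$$

contrary to (2.1).

*Step 5: the case $q=1$.* Define

$$\Theta(y)=\min\Big\{\sum_{i\in S}\zeta_i+\|\zeta_{S^c}\|_1:D\zeta=y\Big\}.$$

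The minimum is attained, because (3.4) makes the objective coercive on the feasible set. The function $\Theta$ is positively homogeneous and satisfies $\Theta\le N$. For $f\in\mathbb R^S$ we have $\Theta(f+y)=\sum_if_i+\Theta(y)$.

Suppose that $f\in\mathbb R^S$ has positive entries and that $\zeta$ attains $\Theta(y)$. For small $t>0$, the representation $f+t\zeta$ is positive on $S$. It follows that
$$N(f+ty)=\|f\|_1+t\,\Theta(y).$$

Apply (2.1) at $x_{k-1}+t\alpha p$ with kernel vector $th$, and at $x_{k-1}'+t\alpha'p'$ with kernel vector $-th$. This gives

$$\sum_ig_i+\Theta(\alpha'p')>\Theta(\alpha p),\qquad-\sum_ig_i+\Theta(\alpha p)>\Theta(\alpha'p').$$

These inequalities are incompatible. Hence $A$ must be injective for every $0<q\le1$. □

**Corollary 3.4.** *Identity (1.3) holds for every $k\ge1$.*

*Proof.* Theorem 3.1 and Remark 3.2 give the upper bound. Theorem 3.3 gives the lower bound for $k\ge2$. For $k=1$ take $D=I_2$: no single measurement determines all $1$-sparse vectors. □

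For the frame of Theorem 3.3, a generic matrix with $s_k-1$ rows satisfies $\ker A\cap D\Sigma_{s_k-1}=\{0\}$ and yet fails for every $q$. So the order $s_k$ in the hypothesis of Theorem 3.1 is also optimal.

That frame was built for the purpose. We now show that, up to logarithms, the same loss occurs at small $q$ for a maximally incoherent pair of orthonormal bases. For $d$ a power of two, let $H_d$ be the orthogonal Sylvester–Hadamard matrix. Its columns are the Walsh atoms, and the columns of $I_d$ are the spikes.

We use the restricted isometry bound of Rudelson and Vershynin [11], in the following special case of [5, Theorem 12.31]. There is an absolute constant $C_0$ such that, if $M\ge C_0b\ln^4k$ columns $\chi$ of $H_k$ are drawn independently and uniformly, then with probability at least $1-k^{-\ln^3k}$,

$$\frac kM\sum_{\chi\text{ drawn}}(\chi^{\mathsf T}\sigma)^2\le\frac32\|\sigma\|_2^2\qquad\text{for all $b$-sparse }\sigma\in\mathbb R^k. \tag{3.5}$$

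The signals in the proof are built from Walsh analogues of the Dirac combs of Donoho and Stark [3].

**Theorem 3.5.** *There is an absolute constant $C$ with the following property. Let $d\ge2$ be a power of two, $D=[I_d,H_d]$ and $k\ge C\sqrt d\,\ln^2d$. Then $m_q(D,k)\ge d/4$ for all sufficiently small $q>0$, where the threshold may depend on $d$.*

*Proof.* The case $k\ge d$ is trivial. Otherwise round $k$ down to a power of two, which does not increase $m_q(D,k)$, and put $b=d/k$. For large $C$ we have $b<k/4$ and $k/2\ge C_0b\ln^4k$.

Let $\chi_1,\dots,\chi_k$ be the columns of $H_k$, and draw $M=k/2$ of them. The expected number of coinciding pairs is less than $k/8$. So with probability at least $1/2$, at least $k/4$ distinct columns are drawn. Since (3.5) holds with probability greater than $1/2$, there is a set $\Lambda$ with $|\Lambda|\ge k/4$ and

$$\sum_{i\in\Lambda}(\chi_i^{\mathsf T}\sigma)^2\le\tfrac34\|\sigma\|_2^2\qquad\text{for all $b$-sparse }\sigma\in\mathbb R^k. \tag{3.6}$$

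Write $H_d=H_k\otimes H_b$, and view signals as $k\times b$ arrays. Let $W_i$ index the $b$ Walsh atoms with first factor $\chi_i$. The signal $x_i=\chi_i\otimes e_1$ has a Walsh expansion with support exactly $W_i$. All the $x_i$ lie in the span of the same $k$ spikes.

Let $\Lambda'\subset\Lambda$, $j\in\Lambda\setminus\Lambda'$ and $F=\langle\bigcup_{i\in\Lambda'}W_i\rangle$. Consider a basic representation of $x_j$ modulo $F$ with at most $b$ nonzero entries, and let $\sigma\in\mathbb R^d$ be its spike part. Then $\sigma$ is a combination of the Walsh atoms in $\bigcup_{i\in\Lambda}W_i$ and at most $b$ other Walsh atoms.

Applying (3.6) to each column of the array $\sigma$ shows that the first group carries energy at most $\frac34\|\sigma\|_2^2$. Each other atom carries at most $\|\sigma\|_1^2/d\le\|\sigma\|_2^2/k$. Since $\frac34+\frac bk<1$, we get $\sigma=0$. The representation is therefore the Walsh expansion of $x_j$.

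All other basic representations have more than $b$ nonzero entries. There are finitely many of them, over all choices of $\Lambda'$ and $j$, and $\|\zeta\|_q^q\to\|\zeta\|_0$ as $q\to0$. So for small $q$, the Walsh expansion is the unique cheapest representation in every case.

Repeated use of Lemma 2.4 gives $x=\sum_{i\in\Lambda}t_ix_i\in D\Sigma_k$ with $\mathcal I(x)=\{\bigcup_{i\in\Lambda}W_i\}$. By Lemma 2.3, any matrix satisfying (2.1) has rank at least $|\Lambda|\,b\ge d/4$. □

The proof of Theorem 3.3 relies on the relative costs of the atoms, so one might try to avoid the loss by weighting them. The last theorem shows that in the worst case this can gain at most a constant factor.

**Theorem 3.6.** *For every $k\ge2$ there is a frame $D$ with the following property. For every $0<q\le1$ and all positive weights $w_i$, any matrix satisfying (2.1) for the cost $\sum_iw_i|z_i|^q$ has at least $\lfloor k/2\rfloor^2$ rows.*

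*Proof.* We may assume $k=2r$. Put $d=r(r+1)$, so that $d-1\ge r^2$. We construct frames $D_1,D_2$ of $\mathbb R^d$ and a number $q_0\in(0,1)$. For all weights, (2.1) will force rank at least $d-1$ for $D_1$ when $q\le q_0$, and rank $d$ for $D_2$ when $q\ge q_0$.

The block diagonal frame $D=\operatorname{diag}(D_1,D_2)$ then proves the theorem. Indeed, $N$ is additive over the two summands, so (2.1) passes to the restriction of $A$ to each of them.

*Step 1: the frame $D_1$.* Identify $\mathbb R^d$ with the space of complex quadratic forms in $r$ variables, using real and imaginary parts of the coefficients as coordinates. Choose complex linear forms $f_a$ and $g_{a,i}$, for $1\le a\le k(d+1)+1$ and $1\le i\le k$. The real and imaginary parts of their coefficients, which we call the parameters, are taken algebraically independent.

The atoms of $D_1$ are the products $f_ag_{a,i}$. Those with a given $a$ form *block $a$*. They are a real basis of the space $V_a$ of quadratic forms divisible by $f_a$, and the spaces $V_a$ together span $\mathbb R^d$. For $a\ne b$, the real plane $\Pi_{ab}=\mathbb Cf_af_b$ lies in $V_a\cap V_b$.

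Let $\mathbb K_b$ be the field generated by all parameters except those of $g_{b,1},\dots,g_{b,k}$. We need three facts.

**(i)** *A permutation of the atoms that maps blocks onto blocks preserves the dimension of every span.*

Such a permutation is induced by a permutation of the parameters, hence by a field automorphism.

**(ii)** *If $a\ne b$ and a flat $F$ with $\dim F\le d-2$ is spanned by atoms outside blocks $a$ and $b$, then $F\cap\Pi_{ab}=\{0\}$.*

Choose two independent real functionals that vanish on $F$ and have coefficients in the field generated by the parameters of the other blocks. Write them as $\operatorname{Re}\lambda_1$ and $\operatorname{Re}\lambda_2$, with $\lambda_1,\lambda_2$ complex linear.

Products of linear forms span all quadratic forms, so the polynomials $P_i(f,f')=\lambda_i(ff')$ are independent over $\mathbb R$. A real-valued holomorphic function is locally constant, so $\operatorname{Im}(P_1\overline{P_2})$ is not identically zero. By algebraic independence it is nonzero at $(f_a,f_b)$. Hence $\operatorname{Re}\lambda_1$ and $\operatorname{Re}\lambda_2$ have no common nonzero root in $\Pi_{ab}$.

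**(iii)** *If $x$ has coordinates in $\mathbb K_b$ and has a representation whose support $I$ meets block $b$, then $V_b\subseteq\langle I\rangle$.*

Suppose that $f_bg_{b,i}$ occurs in the representation. The flat $\langle I\rangle$ is also spanned by $x$ and the other atoms of $I$. So the real subspace $\{g:f_bg\in\langle I\rangle\}$ is defined by linear equations whose coefficients do not involve the parameters of $g_{b,i}$. It contains $g_{b,i}$, so these equations are trivial.

*Step 2: the exponent $q_0$.* Consider all triples $(a,b,H)$ in which $a\ne b$, the flat $H$ is spanned by atoms outside block $b$, and $H\cap\Pi_{ab}\ne\{0\}$. Both subspaces are defined over $\mathbb K_b$. For each triple, fix a nonzero vector $y(a,b,H)$ in their intersection with coordinates in $\mathbb K_b$.

There are finitely many triples. Hence there is $\theta>1$ such that every nonzero coefficient of any of these vectors, in any independent set of atoms whose span contains it, has modulus in $[\theta^{-1},\theta]$. Choose $q_0\in(0,1)$ with

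$$\theta^{2q_0}(1-1/d)<1. \tag{3.7}$$

This choice does not depend on the weights.

*Step 3: the case $q\le q_0$.* Fix the weights and write $w(B)=\sum_{i\in B}w_i$. For each $1\le j\le k$, order the blocks by the total weight of their $j$ lightest atoms, and mark the first $d+1$ blocks. Some block $b$ is never marked.

Suppose that $A$ satisfies (2.1) for $D_1$ and has rank at most $d-2$. Call $x\in V_b$ *good* if it has coordinates in $\mathbb K_b$ and $V_b\not\subseteq\langle I\rangle$ for every $I\in\mathcal I(x)$. Zero is good. Choose a good $x$ for which
$$Z(x)=\bigcap_{I\in\mathcal I(x)}\langle I\rangle$$
has the largest dimension.

Among all pairs $(I,B)$ with $I\in\mathcal I(x)$ and $V_b\subseteq\langle I\cup B\rangle$, choose one with $w(B)$ least. Then $B$ is nonempty and disjoint from $I$. The set $I\cup B$ is independent, so it meets at most $d$ blocks. By (iii), $I$ avoids block $b$. By Lemma 2.3, $\dim\langle I\rangle\le d-2$.

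Let $j$ be the number of atoms of $B$ in block $b$. Choose a block $a$ that is marked for $j$ and does not meet $I\cup B$. If $j=0$, use any marked block that does not meet $I\cup B$. Replace those $j$ atoms by the $j$ lightest atoms of block $a$, and call the resulting set $B'$. Then $w(B')\le w(B)$. By (i), $I\cup B'$ is independent and its span contains $V_a$.

Delete a heaviest atom of $B'$ to obtain $B''$, so that $w(B'')\le(1-1/d)\,w(B)$. The flat $H=\langle I\cup B''\rangle$ is spanned by atoms outside block $b$. It has codimension one in a space containing the plane $\Pi_{ab}$. Thus $y=y(a,b,H)\in V_b$ is defined, and

$$N_{\langle I\rangle}(y)\le\theta^q(1-1/d)\,w(B).$$

By (ii), $y\notin\langle I\rangle$, and so $y\notin Z(x)$.

Let $t\ne0$ be small and rational. By Lemma 2.4, every member of $\mathcal I(x+ty)$ is an independent set $I'\cup J$ with $I'\in\mathcal I(x)$, $y\in\langle I'\cup J\rangle$ and

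$$\theta^{-q}w(J)\le N_{\langle I\rangle}(y).$$

By (3.7), $w(J)<w(B)$. The choice of $(I,B)$ now gives $V_b\not\subseteq\langle I'\cup J\rangle$, so $x+ty$ is good. But $Z(x+ty)$ contains both $Z(x)$ and $y$, contrary to the choice of $x$.

*Step 4: the case $q\ge q_0$.* Here we use a coherent full spark frame, as [2] does for $q=1$. Choose $\delta\in(0,1)$ with $d\,\delta^{q_0}<1$. Let $D_2=[I_d,U]$, where all entries of $U-I_d$ have modulus less than $\delta$ and every $d$ columns of $D_2$ are independent.

The largest weight $W$ belongs to some $e_i$ or to some column $u_i$ of $U$. For this $i$, choose $x=\alpha u_i-\beta e_i$ with $\alpha,\beta>1$ so close to one that $\|x\|_\infty<\delta$. Choose it also outside the finitely many flats that do not contain both $u_i$ and $e_i$. Expanding $x$ in the coordinate basis gives $N(x)\le dW\delta^q<W$.

Let $I\in\mathcal I(x)$. Then $\langle I\rangle$ contains $u_i$ and $e_i$. If this flat were proper, the atoms lying in it would be independent. The minimal representation would then be $\alpha u_i-\beta e_i$, whose cost is at least $W$. Hence $\langle I\rangle=\mathbb R^d$, and Lemma 2.3 shows that (2.1) forces rank $d$. □

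## 4 Conclusion

Theorems 3.1 and 3.3 determine how far the choice of the matrix and the exponent can reduce the number of measurements under the null space properties of [13]. The worst case over real frames is exactly $k(k+1)/2+1$, for both exact and stable recovery. Since $l_0$-synthesis needs only $2k$ measurements, the equivalence between $l_0$ and $l_q$ recovery for small $q$ does not extend to general frames when $k\ge3$. Theorem 3.5 shows a nearly quadratic loss at small $q$ for the spike and Walsh bases.

When the weights may be chosen as well, Theorems 3.1 and 3.6 place the worst case between $\lfloor k/2\rfloor^2$ and $k(k+1)/2+1$. We have not determined its exact value.
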